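# A Sharp Threshold for Strongly χ²-Private Data Disclosure at Positive Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holds $n$ i.i.d. samples of useful data $Y$ that depend on private data $X$. The alphabets are finite and the leakage matrix has full column rank, so perfect privacy allows no disclosure. We ask how fast the leakage $e^{-nE}$, measured by the strong χ²-privacy criterion, can decay while data are still disclosed at a positive rate.

We prove that every such source has a critical exponent. Below it, linearly many bits can be disclosed reliably. Above it, only a bounded number can, whatever the mechanism. We bound this exponent on both sides by single-letter quantities, which are derivatives of a complex interpolation norm. The bounds coincide for every source with binary $Y$ and for two classes of sources on larger alphabets. For these sources the same threshold separates linear from bounded mutual information, among mechanisms of sufficiently small output rate.

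For every source, the lower bound is the exact threshold for disclosing a random function of the data or a checksum. For uniform $Y$ it is the logarithm of the geometric mean of the singular values of the matrix that governs the single-sample problem.

## I. Introduction

Data worth publishing are often correlated with data that should stay secret, and a privacy mechanism has to separate the two.

In [2] and [3], it is shown that an output independent of $X$ can carry information about $Y$ only if the leakage matrix $P_{X|Y}$ has a nontrivial null space. In [4], the trade-off under an average χ² constraint is bounded. In [5], the rate of the output is limited. In [6] and [7], local designs are obtained for multi-level and α-lift constraints.

The closest work is that of Zamani, Oechtering and Skoglund [1]. They require $\chi^2(P_{X|U=u}\|P_X)\le\epsilon^2$ for every output $u$. For an invertible leakage matrix they find the optimal utility $\frac12\epsilon^2\sigma_{\max}^2(W)+o(\epsilon^2)$, where
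$$W=[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}].$$
A small leakage thus buys a small fraction of one bit.

An organization such as the health center in [1] holds many records and wants to release many bits. Singular values multiply under tensor powers [8], so for $n$ records the coefficient becomes $\sigma_{\max}^{2n}$. This suggests that an exponentially small leakage may suffice, with exponent $\log\sigma_{\max}$. The local expansion cannot settle this, because it holds only while the utility is small. In this paper we look for the true exponent. The question is the privacy counterpart of the zero-rate reliability problem in channel coding [15].

The standard way to obtain exponentially small leakage is hashing [9], [10]. Its exact exponent under trace distance was recently found at all rates, for 4-universal families, in [11]. Rényi leakage of random codes is treated in [12]. The leftover hash lemma never gives an exponent above $\frac12\log|\mathcal Y|$, however weakly $X$ and $Y$ are dependent. Linear codes do better for uniform data with additive noise over a prime field. For uniform bits and symmetric noise, our threshold is essentially the Plotkin bound familiar from resilient functions [13], [14], and we claim no novelty there. We know of no earlier determination of the threshold for sources without such symmetry.

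Several of our tools have precedents. Replacing a Boolean function by a nearby bounded function with no low-degree part is studied in [16]. The three-lines theorem is applied to noisy product channels in [17]. Tensor powers are compared through matrix means in [18]. Our converse uses symmetric purification, as in [19].

Our contributions, all for finite sources whose leakage matrix has full column rank, are the following.

**(i)** We show that a single-letter quantity $E^*$ is the exact threshold for disclosing a random function (Theorem 1). The mechanism alters a hash value with exponentially small probability, and the gain over the leftover hash exponent can be arbitrarily large.

**(ii)** We show that reliable disclosure passes from linearly many bits to boundedly many at one exponent $E_c$ (Theorem 2). We also prove a single-letter converse $E_c\le E^+$ (Theorem 3).

**(iii)** We prove $E_c=E^*$ for all binary useful data, and for two classes on larger alphabets (Theorem 4). Section IV gives closed forms and examples.

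**(iv)** In Section V we show that $E^*$ is also the exact threshold for checksums. For a class of symmetric sources we remove the limit on the output rate from the mutual information converse.

Outside the classes in (iii) we prove only $E^*\le E_c\le E^+$. The boundary case $E=E_c$ is not treated. Section VI concludes the paper.

## II. System Model and Problem Formulation

Let $(X^n,Y^n)$ consist of $n$ independent copies of a pair $(X,Y)$ on finite alphabets with positive marginals. We call the pair a *source* if $P_{X|Y}$ has full column rank, and we assume this throughout. Write $K=|\mathcal Y|\ge2$, $P=P_Y$ and $p=\min_yP(y)$. Logarithms are natural, $[v]$ is the diagonal matrix with diagonal $v$, and $e_v$ is a standard basis vector. Define
$$Q=[\sqrt{P_X}]^{-1}P_{X|Y}[\sqrt P],\qquad B=(Q^TQ)^{-1/2},\qquad H=\log B,\qquad h=\|H\|.$$
In the square case $Q=W^{-1}$, so the eigenvalues of $B$ are the singular values of $W$ and $h=\log\sigma_{\max}$. Conditional expectation is a contraction that fixes constants. Hence $H\succeq0$ and $H\sqrt P=0$.

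A mechanism is a kernel $P_{U|Y^n}$ with finite output alphabet $\mathcal U$, so that $X^n-Y^n-U$ is a Markov chain.

**Definition 1.** For $E>0$, the output $U$ is *$E$-private* if
$$\chi^2(P_{X^n|U=u}\|P_{X^n})\le e^{-2nE}\quad\text{whenever }P_U(u)>0.$$

This is the criterion of [1] with $\epsilon=e^{-nE}$.

**Remark 1.** By convexity of χ², every function of an $E$-private output is $E$-private. When the user wants a function $\varphi(Y^n)$, we may therefore take $U$ to be the user's guess of it.

**Definition 2.** The exponent $E$ *supports a positive rate* if there are $R>0$, functions $\varphi_n:\mathcal Y^n\to\{1,\dots,\lfloor e^{nR}\rfloor\}$ and $E$-private outputs $U_n$ such that:

- $\varphi_n(Y^n)$ is asymptotically uniform in total variation;
- $\Pr[U_n\ne\varphi_n(Y^n)]\to0$.

The *critical exponent* $E_c$ is the supremum of such $E$, or zero if there are none.

We write $\lambda(\varphi)=\max_u\Pr[\varphi(Y^n)=u]$. Thus $-\log\lambda(\varphi)$ is the min-entropy of the disclosed function.

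We identify a vector-valued function $A$ on $\mathcal Y^n$ with the matrix whose rows are $A(y)$. With Euclidean norms on the rows, put
$$\|A\|_\infty=\max_y\|A(y)\|,\qquad \|A\|_2^2=\mathbb E\|A(Y^n)\|^2,\qquad \ell(A)^2=\mathbb E\big\|\mathbb E[A(Y^n)|X^n]\big\|^2 .$$
Then $\ell(A)=\|(B^{-1}[\sqrt P])^{\otimes n}A\|_F\le\|A\|_2\le\|A\|_\infty$. For $n=1$ we also have $\|A\|_\infty\le\kappa\,\ell(A)$, where $\kappa=e^h/\sqrt p$. Bayes' rule gives
$$\chi^2(P_{X^n|U=u}\|P_{X^n})^{1/2}=\ell\big(P_{U|Y^n}(u|\cdot)-P_U(u)\big)/P_U(u).\tag{1}$$
Consequently, for an $E$-private output,
$$g_U(y):=\big(P_{U|Y^n}(u|y)-P_U(u)\big)_{u\in\mathcal U}\quad\text{satisfies}\quad\ell(g_U)\le e^{-nE}.\tag{2}$$

## III. Privacy Mechanism Design

A mechanism must be bounded in $\|\cdot\|_\infty$ and small in $\ell$. We interpolate between the duals of these two norms. For a complex matrix $Z$ with $K$ rows $Z_y$, let
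$$\|Z\|_{(0)}=\sum_y\sqrt{P(y)}\,\|Z_y\|,\qquad\|Z\|_{(1)}=\|BZ\|_F .$$
Under the pairing $\langle A,Z\rangle=\sum_{y,j}\sqrt{P(y)}A_{yj}Z_{yj}$, their dual norms are $\|\cdot\|_\infty$ and $\ell$. The same definitions with $P^{\otimes n}$ and $B^{\otimes n}$ apply to $n$ samples. All four norms are multiplicative on tensor products.

A *family* is a bounded continuous matrix function on the strip $0\le\operatorname{Re}\zeta\le1$ that is analytic in the interior. For $0<\theta<1$, Calderón's interpolation norm is
$$\|Z\|_{(\theta)}=\inf\Big\{\max_{j=0,1}\sup_{t\in\mathbb R}\|F(j+it)\|_{(j)}:\ F\text{ a family},\ F(\theta)=Z\Big\}.$$
We use two standard facts, which hold for any two norms on a finite-dimensional space.

**(F1)** The Poisson kernels
$$\mu_j(t)=\frac{\sin\pi\theta}{2(\cosh\pi t-(-1)^j\cos\pi\theta)},\qquad j=0,1,$$
have masses $1-\theta$ and $\theta$. Every family satisfies $F(\theta)=\sum_j\int F(j+it)\mu_j(t)\,dt$ and, by [20, Lemma 4.3.2],
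$$\log\|F(\theta)\|_{(\theta)}\le\sum_j\int\log\|F(j+it)\|_{(j)}\,\mu_j(t)\,dt .$$

**(F2)** The dual of the interpolation norm equals the interpolation norm of the two dual norms [20, Cor. 4.5.2].

Right multiplication by a contraction increases neither endpoint norm. Hence $\|Z\|_{(\theta)}$ depends only on $\rho=ZZ^*$, and we denote it by $N_\theta(\rho)$.

**Proposition 1.** The function $N_\theta^2$ is continuous, concave and homogeneous of degree one on the positive semidefinite cone. It is invariant under complex conjugation.

*Proof.* See Appendix A. ∎

A *density matrix* is a positive semidefinite matrix of trace one. For such a matrix $\rho$, put
$$\mathcal E(\rho)=\inf_{0<\theta<1}\frac1\theta\log N_\theta(\rho).$$
By (F1), $N_\theta(\rho)\le\big(\sum_y\sqrt{P(y)\rho_{yy}}\big)^{1-\theta}e^{\theta h}$. Hence $\mathcal E(\rho)=-\infty$ unless $\rho$ has diagonal $P$. On matrices with that diagonal, $\mathcal E$ is concave. It is also nonnegative there, because $\|\cdot\|_{(1)}\ge\|\cdot\|_{(0)}$. Our two thresholds are
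$$\boxed{E^*=\mathcal E([P]),\qquad E^+=\max\{\mathcal E(\rho):\ \rho\text{ a density matrix with nonnegative entries}\}.}$$

The next proposition turns a family into a mechanism. It is stated for blocks of $m$ samples because we will use it twice.

**Proposition 2.** Let $\xi:\mathcal Y^m\to\mathcal V$ with $\mathcal V$ finite, let $d:\mathcal V\to(0,\infty)$, and let $\gamma>0$. Suppose that a family $A$ of $\mathcal Y^m\times\mathcal V$ matrices and some $\theta\in(0,1)$ satisfy
$$A(\theta)(y)=d(\xi(y))\,e_{\xi(y)},\qquad\mathbb E\log d(\xi(Y^m))\ge-\gamma/4,$$
$$\|A(it)\|_\infty\le e^{-\gamma},\qquad \ell(A(1+it))\le e^{-mE_1}\qquad\text{for all }t.$$
Let $0<E<E_2:=E_1-\gamma/(2m)$. Then there is $R>0$ with the following property.

Let $n=mk$ and $2\le M\le e^{nR}$. Draw $\psi:\mathcal V^k\to\{1,\dots,M\}$ uniformly at random, and let $\varphi=\psi\circ\xi$, with $\xi$ applied to each block. With probability tending to one, there is an $E$-private $U\in\{1,\dots,M\}$ with
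$$\Pr[U\ne\varphi(Y^n)]\le e^{-nR},\qquad \max_u|MP_U(u)-1|\to0,\qquad I(U;Y^n)=\log M-o(1).\tag{3}$$
In particular, $E_c\ge E_2$.

*Proof.* Apply the Poisson formula to $A^{\otimes k}$ and take real parts. This writes $A(\theta)^{\otimes k}$ as a sum of two real matrices, one from each side of the strip.

Let $\mathcal T=\{v\in\mathcal V^k:\prod_id(v_i)\ge e^{-k\gamma/2}\}$. By Hoeffding's inequality, $\Pr[\xi(Y^n)\notin\mathcal T]\le e^{-cn}$ for some $c>0$. Multiply column $v$ of all three matrices by $1_{\mathcal T}(v)/\prod_id(v_i)$. We obtain
$$\Lambda_0(y)+\Lambda_1(y)=1_{\mathcal T}(\xi(y))\,e_{\xi(y)},\qquad\|\Lambda_0\|_\infty\le\alpha:=e^{-k\gamma/2},\qquad\ell(\Lambda_1)\le e^{-nE_2}.$$

Let $b_u$ be the column vector with entries $1\{\psi(v)=u\}-1/M$. These entries are independent and centered. Hoeffding's inequality gives $\|\Lambda_0b_u\|_\infty\le n\alpha$ for all $u$, except with probability $2K^nMe^{-2n^2}$. Also $\mathbb E_\psi\sum_u\ell(\Lambda_1b_u)^2\le\ell(\Lambda_1)^2$. Hence $\ell(\Lambda_1b_u)\le ne^{-nE_2}$ for all $u$, except with probability $n^{-2}$.

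Fix $0<R<\min\{E_2-E,\gamma/(4m),c\}$ and put $\delta=n\alpha M$, which tends to zero. Define
$$P_{U|Y^n}(u|y)=\frac1M+(1-\delta)(\Lambda_1b_u)(y).\tag{4}$$
These numbers sum to one because $\sum_ub_u=0$. They are nonnegative because $\Lambda_1b_u\ge-1/M-n\alpha$. If $\xi(y)\in\mathcal T$, the value at $u=\varphi(y)$ is at least $1-\delta$. The error probability is therefore at most $\delta+e^{-cn}\le e^{-nR}$ for large $n$.

Next, $|P_U(u)-1/M|\le\ell(\Lambda_1b_u)=o(1/M)$. Centering a function does not increase $\ell$. So the left side of (1) is at most $2Mne^{-nE_2}$, which is at most $e^{-nE}$ for large $n$. Fano's inequality gives the last part of (3). If $m$ does not divide $n$, we ignore the remaining samples and use the slack in $E$ and $R$. ∎

**Theorem 1.** Consider any source, and draw $\varphi$ uniformly from all functions $\mathcal Y^n\to\{1,\dots,M\}$, where $M\ge2$ may depend on $n$.

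(a) If $0<E<E^*$, there is $R>0$ such that, for $M\le e^{nR}$, with probability tending to one some $E$-private $U$ satisfies (3).

(b) If $E>E^*$, there is $c>0$ such that, for $M\le K^n$, with probability tending to one every $E$-private $U$ satisfies
$$\Pr[U=\varphi(Y^n)]\le\lambda(\varphi)+e^{-cn}.$$

*Proof.* See Appendix B. ∎

**Remark 2.** The proof also gives $0\le\theta^{-1}\log N_\theta([P])-E^*=O(\sqrt\theta)$. Thus $E^*$ is the derivative of $\log N_\theta([P])$ at $\theta=0$. It is approximated to any accuracy by one convex minimization over families of $K\times K$ matrices.

We now allow arbitrary functions. The next theorem excludes any intermediate regime in which, for example, $\sqrt n$ bits can be disclosed but a positive rate cannot.

**Theorem 2.** For any source and any $E>E_c$, there is $\beta>0$ with the following property. If $n\ge1/\beta$ and $\lambda(\varphi)\le\beta$, then every $E$-private $U$ has $\Pr[U\ne\varphi(Y^n)]>\beta$.

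*Proof.* See Appendix C. ∎

For the converse we need one inequality that holds at every blocklength. Let $g$ be a nonzero real vector-valued function on $\mathcal Y^n$. Let $Y^{i\to a}$ denote $Y^n$ with its $i$th symbol set to $a$. Define the density matrix
$$\rho_g(a,b)=\frac{\sqrt{P(a)P(b)}}{n\|g\|_2^2}\sum_{i=1}^n\mathbb E\big[g(Y^{i\to a})\cdot g(Y^{i\to b})\big].$$
Equivalently, let $\psi_g=[\sqrt P]^{\otimes n}g$. Then $\rho_g$ is the average of the $n$ one-coordinate partial traces of $\psi_g\psi_g^T/\|g\|_2^2$.

**Proposition 3.** For all $n$, $g$ and $\theta\in(0,1)$,
$$\|g\|_2\le\|g\|_\infty^{1-\theta}\,\ell(g)^\theta\,N_\theta(\rho_g)^n .\tag{5}$$

*Proof.* See Appendix D. ∎

**Theorem 3.** For any source and any $E>E^+$, there are $c,\gamma>0$ such that the following hold for every $n$ and every $E$-private $U$.

(a) Every function $\varphi$ satisfies $\Pr[U=\varphi(Y^n)]\le c\max\{\lambda(\varphi)^{1/2},e^{-\gamma n/4}\}$.

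(b) If $|\mathcal U|\le e^{\gamma n/2}$, then $I(U;Y^n)\le c$.

Together with Theorem 1, this gives $E^*\le E_c\le E^+$.

*Proof.* Each entrywise nonnegative density matrix $\rho$ has some $\theta$ with $N_\theta(\rho)<e^{\theta E}$. By continuity and compactness there are $r,\gamma>0$ with the following property. Every density matrix $\sigma$ within trace-norm distance $r$ of a nonnegative one has some $\theta$ with $N_\theta(\sigma)\le e^{\theta E-\gamma}$.

Fix an output $u$. Let $f=P_{U|Y^n}(u|\cdot)/P_U(u)$ and $g=f-1$. Then $\ell(g)\le e^{-nE}$ and $\|g\|_\infty\le1/P_U(u)$.

Suppose that $\|g\|_2^2>c_0:=\max\{1,4/r^2\}$. The unit vectors along $\psi_f$ and $\psi_g$ have squared inner product $1-\|f\|_2^{-2}$. Their projectors are therefore at trace-norm distance $2/\|f\|_2\le r$, and partial traces do not increase this distance. Since $f\ge0$, the matrix $\rho_f$ has nonnegative entries. So (5) gives $1\le e^{-\gamma n}/P_U(u)$.

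We have shown that every output satisfies
$$\chi^2(P_{Y^n|U=u}\|P_{Y^n})\le c_0\qquad\text{or}\qquad P_U(u)\le e^{-\gamma n}.\tag{6}$$
Hence $I(U;Y^n)\le\log(1+c_0)+|\mathcal U|e^{-\gamma n}\,n\log(1/p)$, which proves (b).

For (a), let $\lambda=\max\{\lambda(\varphi),e^{-\gamma n/2}\}$. Group the values of $\varphi$ greedily into at most $2/\lambda$ classes, each of probability at most $2\lambda$. By Remark 1, (6) applies to the class of the guess $U$. For an output of the first kind in (6), Cauchy–Schwarz bounds the conditional probability of a correct class by $\sqrt{2\lambda(1+c_0)}$. Outputs of the second kind have total probability at most $2e^{-\gamma n}/\lambda\le2\lambda$. ∎

It remains to decide when the two thresholds agree.

**Theorem 4.** We have $E^*=E_c=E^+$ in each of the following cases.

1. $Y$ is binary, with any marginal and any finite alphabet for $X$.
2. $Y$ is uniform and $H_{yy'}\le0$ for all $y\ne y'$.
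3. $H_{yy'}\le-h^2/(12p^2)$ for all $y\ne y'$.

*Proof.* See Appendix F. ∎

Theorems 1, 3 and 4 give the following answer for the mutual information objective of [1].

**Corollary 1.** Assume one of the three cases, and let $E>0$ with $E\ne E^*$. For every sufficiently small $R>0$,
$$\max_{\substack{U\ E\text{-private}\\|\mathcal U|\le e^{nR}}}I(U;Y^n)=\begin{cases}nR-o(1),&E<E^*,\\ O(1),&E>E^*.\end{cases}$$

## IV. Geometric Interpretation and Discussions

The exponent suggested by the local theory is $\log\sigma_{\max}=\max_\rho\operatorname{tr}(\rho H)$, with the maximum over all density matrices. Two constraints are invisible at small leakage but matter for long blocks. Transition probabilities are bounded, which forces the diagonal of $\rho$ to be $P$ and replaces $\operatorname{tr}(\rho H)$ by $\mathcal E(\rho)$. Posteriors are nonnegative, which forces the entries of $\rho$ to be nearly nonnegative once many bits are disclosed.

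The next proposition measures the gap between $\operatorname{tr}(\rho H)$ and $\mathcal E(\rho)$. It uses the Rényi divergences
$$D_{1/2}(P'\|P)=-2\log\sum_y\sqrt{P'(y)P(y)},\qquad D_\infty(P'\|P)=\log\max_y\frac{P'(y)}{P(y)}.$$

**Proposition 4.** Let $\rho$ be a real density matrix with diagonal $P$. Let $P_t$ be the diagonal of $e^{itH}\rho e^{-itH}$, and let $\omega(t)=\pi/(4\sinh^2(\pi t/2))$. Then
$$\frac12\int_{\mathbb R}\omega(t)D_{1/2}(P_t\|P)\,dt\ \le\ \operatorname{tr}(\rho H)-\mathcal E(\rho)\ \le\ \frac12\int_{\mathbb R}\omega(t)D_\infty(P_t\|P)\,dt\ \le\ \frac{h^2}{6p}.$$
In particular, if $Y$ is uniform, then $E^*=\frac1K\operatorname{tr}H$. In the square case this equals $\frac1K\log|\det W|$.

*Proof.* See Appendix E. ∎

For comparison, the leftover hash calculation for the unaltered output $U=\varphi(Y^n)$ gives the zero-rate exponent
$$E_{\rm hash}=-\tfrac12\log\mathbb E\sum_yP_{Y|X}(y|X)^2\le\tfrac12\log K.$$
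Pairing the identity matrix with $[\sqrt P]$ and using (F1) and (F2) shows that $E^*\ge E_{\rm hash}$. Hence $E^*>0$ unless $Y$ is a function of $X$.

**Example 1.** Let $Y$ be uniform. Let $X=Y$ with probability $s\in(0,1)$, and otherwise let $X$ be drawn uniformly and independently. Then $H=\log(1/s)(I-\mathbf 1\mathbf 1^T/K)$. Case 2 applies and gives
$$E_c=(1-1/K)\log(1/s).$$
This is smaller than $\log\sigma_{\max}=\log(1/s)$. As $s\to0$ it exceeds $E_{\rm hash}$ by an arbitrarily large factor.

**Example 2.** Let $Y$ be binary with $P(1)=q\le1/2$. Then $H=h(I-\sqrt P\sqrt P^T)$. For $\rho=[P]$ we get
$$P_t(1)=q+2q(1-q)(1-2q)(1-\cos ht).$$
Proposition 4, the inequality $\log(1+x)\le x$ and identity (7) of Appendix E give
$$2q(1-q)h-(1-q)(1-2q)(h\coth h-1)\le E_c\le2q(1-q)h .$$
The upper bound is strict if $q<1/2$ and $h>0$. So the interpolation norm cannot in general be replaced by a trace.

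For Example 1 of [1], where $q=1/4$ and $\sigma_{\max}\approx7.4012$, we obtain $0.347\le E_c<0.751$. There $E_{\rm hash}\approx0.230$ and $\log\sigma_{\max}\approx2.002$.

**Example 3.** Fix any $P$. Let $P_{X|Y}=I+\eta L$, where $L$ has zero column sums and positive off-diagonal entries. As $\eta\to0$, we have $H=\frac12(I-Q^TQ)+O(\eta^2)$. Its off-diagonal entries are negative and of order $\eta$, while $h^2=O(\eta^2)$. Case 3 therefore holds for all small $\eta$, on every alphabet.

**Example 4.** Some hypothesis is needed in Theorem 4. Let $Y$ be uniform on $\mathbb Z_2^2$. Let $X=Y+N$, where $N$ is independent noise whose nontrivial Fourier coefficients are $\frac18,\frac12,\frac12$. Then $E^*=\frac54\log2$. Now replace $Y$ by the character with coefficient $\frac18$, which is a uniform bit. Theorem 1 for this merged source gives $E_c\ge\frac32\log2>E^*$.

## V. Extensions

### A. Disclosure of checksums

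Call a sequence $\varphi_n$ a *checksum* if $\lambda(\varphi_n)\to0$ and it detects almost every change of one symbol. The second condition means that
$$\frac1n\sum_i\Pr[\varphi_n(Y^{i\to a})=\varphi_n(Y^{i\to b})]\to0\qquad\text{for all }a\ne b.$$
The merging in Example 4 is then ruled out, and we get an exact answer for every source.

**Proposition 5.** For any source, if $0<E<E^*$, some checksum can be disclosed $E$-privately with vanishing error. If $E>E^*$, none can.

*Proof.* Take $M\to\infty$ in Theorem 1(a). The expected collision probability is $1/M$, so the random functions can be chosen to form a checksum.

Conversely, suppose that a checksum is disclosed with vanishing error. Then $\|g_U-e_{\varphi_n}\|_2\to0$, so $\|g_U\|_2\to1$ and $\rho_{g_U}\to[P]$. Also $\|g_U\|_\infty\le2$. By (2) and (5),
$$1-o(1)\le2e^{-n\theta E}\big(N_\theta([P])+o(1)\big)^n$$
for each $\theta$. Hence $E\le E^*$. ∎

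### B. Mutual information with unrestricted output alphabet

Theorem 3(b) limits the output rate. The following weaker threshold needs no such limit.

**Proposition 6.** Let $\bar E=\max\{v^THv:v\ge0,\|v\|=1\}$. For any source and any $E>\bar E$, every $E$-private $U$ satisfies
$$I(U;Y^n)\le\log\max\{2,E/(E-\bar E)\}.$$

*Proof.* Take $f$ and $g=f-1$ as in the proof of Theorem 3. Let $H_n$ be the sum of the copies of $H$ acting on the $n$ coordinates. Since $H\sqrt P=0$ and $f\ge0$,
$$\psi_g^TH_n\psi_g=\psi_f^TH_n\psi_f\le n\bar E(1+\|g\|_2^2).$$
If $\|g\|_2\ge1$, Jensen's inequality gives
$$e^{-2nE}\ge\psi_g^Te^{-2H_n}\psi_g\ge\exp\big(-2n\bar E(1+\|g\|_2^{-2})\big).$$
Hence $\|g\|_2^2\le\max\{1,\bar E/(E-\bar E)\}$ for every output. Finally, $D(P_{Y^n|U=u}\|P_{Y^n})\le\log(1+\|g\|_2^2)$. ∎

**Corollary 2.** Assume case 2 of Theorem 4, and assume that the diagonal of $H$ is constant. Then the maximum of $I(U;Y^n)$ over all $E$-private mechanisms is $\Theta(n)$ for $E<\frac1K\operatorname{tr}H$ and $O(1)$ for $E>\frac1K\operatorname{tr}H$.

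Indeed, here $\bar E=\frac1K\operatorname{tr}H=E^*$. This covers Example 1 and every source with uniform binary $Y$.

## VI. Conclusion

When the leakage matrix has full column rank, exponentially small leakage permits reliable disclosure at a positive rate up to a critical exponent. Beyond that exponent only boundedly many bits can be disclosed reliably. We identified the exponent for all binary useful data and for two further classes. For every source we found the exact thresholds for random functions and for checksums.

Two questions remain open. One is a single-letter formula for $E_c$ for the remaining sources. The other is whether the rate limit in Corollary 1 can always be removed.

## Appendix A: Proof of Proposition 1

Homogeneity is immediate, and continuity follows from $N_\theta(\rho)=\|\rho^{1/2}\|_{(\theta)}$. Replacing $F(\zeta)$ by $\overline{F(\bar\zeta)}$ gives invariance under conjugation.

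Let $F=[F_1\ F_2]$ be a family with $F(\theta)=[\rho_1^{1/2}\ \rho_2^{1/2}]$ and boundary norms at most $c$. For $j=0,1$ we have $\|F_1\|_{(j)}^2+\|F_2\|_{(j)}^2\le\|F\|_{(j)}^2$. This is an equality for $j=1$ and Minkowski's inequality for $j=0$. By (F1) and Jensen's inequality,
$$N_\theta(\rho_1)^2+N_\theta(\rho_2)^2\le\sum_j\int\big(\|F_1(j+it)\|_{(j)}^2+\|F_2(j+it)\|_{(j)}^2\big)\mu_j(t)\,dt\le c^2 .$$
Taking the infimum over $F$ shows that $N_\theta^2$ is superadditive. Being homogeneous, it is concave. ∎

## Appendix B: Proof of Theorem 1

Let $Z_0=[\sqrt P]$ and $E_\theta=\theta^{-1}\log\|Z_0\|_{(\theta)}$. Then $E_\theta\ge E^*\ge0$.

*Part (a).* Put $\eta=C\sqrt\theta$, where $C$ depends only on the source and is chosen below. Take $\theta$ small enough that $\eta\le1$.

By (F2), there is a family $A^0$ of $K\times K$ matrices with $\|A^0(it)\|_\infty\le1$ and $\ell(A^0(1+it))\le1$, for which $s=\langle A^0(\theta),Z_0\rangle$ is real and at least $e^{\theta(E_\theta-\eta)}$. Define
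$$A^1(\zeta)=s^{-1}e^{-(E_\theta-2\eta)(\zeta-\theta)}A^0(\zeta).$$
Then
$$\|A^1(it)\|_\infty\le e^{-\theta\eta},\qquad\ell(A^1(1+it))\le e^{-(E_\theta-2\eta)},\qquad\sum_yP(y)A^1_{yy}(\theta)=1 .$$

We show that $A^1(\theta)$ is nearly the identity. Let $d(y)$ be the norm of its row $y$. On the right boundary $\|A^1\|_\infty\le\kappa e^2$. The three-lines theorem therefore gives $d(y)\le(\kappa e^2)^\theta\le1+C_1\theta$. The numbers $\operatorname{Re}A^1_{yy}(\theta)\le d(y)$ have $P$-average one, so each is at least $1-C_1\theta/p$.

It follows that $|d(y)-1|\le C_1\theta/p$ and $\mathbb E\,d(Y)\ge1$. Hence, for small $\theta$,
$$\mathbb E\log d(Y)\ge-C_2\theta^2,\qquad\big\|A^1(\theta)(y)/d(y)-e_y\big\|^2\le C_2\theta .$$
The constants $C_1$ and $C_2$ depend only on $\kappa$ and $p$.

Any unit vector $a\in\mathbb C^K$ can be mapped to any unit vector $b$ by a unitary $V$ with $\|V-I\|=\|a-b\|$. To see this, use an element of $SU(2)$ on a plane containing both. So there are unitaries $V_y$ with $A^1(\theta)(y)V_y=d(y)e_y$ and $\|V_y-I\|\le\sqrt{C_2\theta}$.

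Let $A(\zeta)$ have rows $A^1(\zeta)(y)V_y$. The row norms are unchanged. On the right boundary, choosing $C=\kappa\sqrt{C_2}$,
$$\ell(A)\le\ell(A^1)+\|A-A^1\|_\infty\le(1+\kappa\sqrt{C_2\theta})\,\ell(A^1)\le e^{-(E_\theta-3\eta)} .$$

Set $\gamma=\theta\eta=C\theta^{3/2}$. For small $\theta$ we have $C_2\theta^2\le\gamma/4$. Proposition 2 then applies with $m=1$ and $\xi$ the identity. It gives (3) for every $0<E<E_\theta-4C\sqrt\theta$. Letting $\theta\to0$ proves (a).

*Part (b).* Choose $\theta$ and $\eta>0$ with $E_\theta<E-2\eta$. Take a family through $Z_0$ at $\theta$ with boundary norms at most $e^{\theta(E-2\eta)}$, and multiply it by $e^{(E-\eta)(\zeta-\theta)}$. Its boundary norms are then at most $e^{-\theta\eta}$ on the left and $e^{E-\eta}$ on the right. The Poisson formula for its $n$th tensor power gives real matrices with
$$Z_0^{\otimes n}=\Gamma_0+\Gamma_1,\qquad\|\Gamma_0\|_{(0)}\le e^{-n\theta\eta},\qquad\|\Gamma_1\|_{(1)}\le e^{n(E-\eta)} .$$

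Let $b_u(y)=1\{\varphi(y)=u\}-1/M$. As in Proposition 2, with probability tending to one we have, for all $y$ and $u$,
$$|(\Gamma_0b_u)(y)|\le n\|\Gamma_0(y)\|,\qquad\|\Gamma_1b_u\|_{(1)}\le n\|\Gamma_1\|_{(1)} .$$

Now let $U\in\{1,\dots,M\}$ be any $E$-private output, and put $a_u=P_{U|Y^n}(u|\cdot)-P_U(u)$. Then $\sum_u|a_u(y)|\le2$ and $\ell(a_u)\le P_U(u)e^{-nE}$. Therefore
$$\Pr[U=\varphi(Y^n)]-\sum_uP_U(u)\Pr[\varphi(Y^n)=u]=\sum_u\langle a_u,(\Gamma_0+\Gamma_1)b_u\rangle\le2ne^{-n\theta\eta}+ne^{-n\eta}.$$
The sum on the left is at most $\lambda(\varphi)$, which proves (b).

Comparing the two parts with $M=2$ gives $E_\theta-4C\sqrt\theta\le E^*$ for small $\theta$, as stated in Remark 2. ∎

## Appendix C: Proof of Theorem 2

Suppose that the claim fails at $E$. Then for arbitrarily small $\beta$ there are a blocklength $m\ge1/\beta$, a function $\varphi$ with $\lambda(\varphi)\le\beta$, and an $E$-private $U$ with error at most $\beta$. We show that every $E'\in(0,E)$ supports a positive rate. This contradicts $E>E_c$.

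Let $g=g_U$, with $\mathcal U$ enlarged to contain the range of $\varphi$. Since $\sum_uP_U(u)^2\le2\beta$, we have $\|g\|_\infty\le1+\sqrt{2\beta}$. Call $y\in\mathcal Y^m$ *good* if $P_{U|Y^m}(\varphi(y)|y)\ge1-\sqrt\beta$. The other sequences have total probability at most $\sqrt\beta$. A good $y$ satisfies $\|g(y)-e_{\varphi(y)}\|\le4\sqrt\beta$.

Let $\xi(y)=\varphi(y)$ for good $y$, and let $\xi(y)=\bot$ otherwise. Here $\bot$ is a new symbol, and $g$ is zero in that column.

Fix the constants
$$\Delta=\frac{E-E'}2,\qquad\tau=\frac{\Delta}{2E^2},\qquad x=E\tau,\qquad r=e^{-x},\qquad\nu=e^{-\Delta\tau/2},$$
none of which depends on $\beta$. Let $\theta=\tau/m$ and $w=e^{-mE\zeta}$. Define the scalar families
$$s_0=e^{x(1-r)+m\Delta(\zeta-\theta)},\qquad s_1=s_0\,re^{xw},\qquad s_2=s_0\,\frac{r-w}{1-rw}.$$
At $\zeta=\theta$ we have $w=r$, so $s_1=1$ and $s_2=0$.

The factors $re^{xw}$ and $(r-w)/(1-rw)$ have modulus at most one for $|w|\le1$, and they agree at $w=0$. By the Schwarz lemma they differ by at most $2|w|$. Since $x(1-r)\le x^2=\Delta\tau/2$, we obtain:

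- on the left boundary, $|s_1|\le\nu$ and $|s_2|\le\nu$;
- on the right boundary, $|s_2|\le e^{m\Delta}$ and $|s_1-s_2|\le2e^{-m(E-\Delta)}$.

Set $d=1$ on $\mathcal U$ and $d(\bot)=(1-\nu)/8$. Define
$$A(\zeta)(y)=s_2\,g(y)+(s_1-s_2)\,d(\xi(y))\,e_{\xi(y)} .$$
Then $A(\theta)(y)=d(\xi(y))e_{\xi(y)}$.

On the left boundary, a good row equals $s_1e_{\varphi(y)}+s_2(g(y)-e_{\varphi(y)})$ and has norm at most $\nu+4\sqrt\beta$. Any other row has norm at most $\nu(1+\sqrt{2\beta})+(1-\nu)/4$. For small $\beta$, both bounds are at most $e^{-\gamma}:=(1+\nu)/2$.

On the right boundary, (2) gives $\ell(A)\le3e^{-m(E-\Delta)}$. Finally, $\mathbb E\log d(\xi(Y^m))\ge\sqrt\beta\log d(\bot)\ge-\gamma/4$ for small $\beta$.

Proposition 2 now applies with $E_2=E-\Delta-(\log3+\gamma/2)/m$. This exceeds $E'$ when $\beta$ is small. ∎

## Appendix D: Proof of Proposition 3

Let $S$ be the average of $\psi_g\psi_g^T$ over simultaneous permutations of the $n$ row and column coordinates. Let $\Psi=S^{1/2}$, which is invariant under the same permutations. The function $A=([\sqrt P]^{-1})^{\otimes n}\Psi$ satisfies $\|A\|_\infty\le\|g\|_\infty$ and $\ell(A)=\ell(g)$.

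For $K\times K$ matrices $Z$, let $q(Z)=\langle A,Z^{\otimes n}\rangle$. Then
$$|q(Z)|\le\|g\|_\infty\|Z\|_{(0)}^n,\qquad|q(Z)|\le\ell(g)\|Z\|_{(1)}^n .$$
Applying the three-lines theorem to $q(F(\zeta))$ for families $F$ gives
$$|q(Z)|\le J\|Z\|_{(\theta)}^n,\qquad J:=\|g\|_\infty^{1-\theta}\ell(g)^\theta .$$

Fix $\eta>0$. By Proposition 1, the function $N_\theta^2$ has a real symmetric supergradient $D$ at $\rho_g+\eta I$. By homogeneity, $N_\theta(\sigma)^2\le\operatorname{tr}(D\sigma)$ for all $\sigma\succeq0$, with equality at $\rho_g+\eta I$. In particular $D\succ0$, and $\|D^{-1/2}Z\|_{(\theta)}\le\|Z\|_F$.

View $\Psi'=(D^{-1/2})^{\otimes n}\Psi$ as a symmetric tensor in $(\mathbb C^{K\times K})^{\otimes n}$. Its entrywise pairing with $Z^{\otimes n}$ is $q(D^{-1/2}Z)$. This has modulus at most $J$ when $\|Z\|_F=1$.

By Schur's lemma, the average of the projectors onto $Z^{\otimes n}$ over the unit sphere is the projector onto the symmetric subspace, divided by its dimension. That dimension is at most $(n+1)^{K^2}$. Hence
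$$\operatorname{tr}\big((D^{-1})^{\otimes n}S\big)=\|\Psi'\|_F^2\le(n+1)^{K^2}J^2 .$$

On the other hand, $\operatorname{tr}S=\|g\|_2^2$. Two applications of Jensen's inequality give
$$\frac{\operatorname{tr}((D^{-1})^{\otimes n}S)}{\operatorname{tr}S}\ge e^{-n\operatorname{tr}(\rho_g\log D)}\ge\big(\operatorname{tr}\rho_gD\big)^{-n}\ge N_\theta(\rho_g+\eta I)^{-2n}.$$
Letting $\eta\to0$ gives (5) with an extra factor $(n+1)^{K^2/2}$.

To remove that factor, apply the bound to $g^{\otimes k}$, which has the same matrix $\rho_g$. Then take $k$th roots and let $k\to\infty$. ∎

## Appendix E: Proof of Proposition 4

We have $\mu_0(t)\le\theta\,\omega(t)$, and $\mu_0(t)/\theta\to\omega(t)$ as $\theta\to0$. The Poisson formula for bounded harmonic functions gives
$$\int(1-\cos at)\,\mu_0(t)\,dt=1-\theta-\frac{\sinh(a(1-\theta))}{\sinh a}.$$
Divide by $\theta$ and let $\theta\to0$. Then divide by $a^2$ and let $a\to0$. This gives, in turn,
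$$\int(1-\cos at)\,\omega(t)\,dt=a\coth a-1,\qquad\int t^2\omega(t)\,dt=\frac23 .\tag{7}$$
Let $Z=\rho^{1/2}$. Since $\rho$ and $H$ are real, $P_t=P_{-t}$.

*First inequality.* Use the family $F(\zeta)=B^{\theta-\zeta}Z$, and let $c_\theta=\|B^\theta Z\|_F$. On the right boundary its norm is $c_\theta$. On the left boundary it is $c_\theta\exp(-\frac12D_{1/2}(P_{\theta,t}\|P))$, where $P_{\theta,t}$ lists the normalized squared row norms of $F(it)$.

As $\theta\to0$, we have $P_{\theta,t}\to P_t$ and $\theta^{-1}\log c_\theta\to\operatorname{tr}(\rho H)$. The claim follows from (F1) and Fatou's lemma.

*Second inequality.* Use the dual family $A(\zeta)=[\sqrt P]^{-1}B^\zeta Z$. It satisfies
$$\ell(A(1+it))=1,\qquad\log\|A(it)\|_\infty=\tfrac12D_\infty(P_t\|P),$$
$$\langle A(\theta),Z\rangle=\operatorname{tr}(\rho B^\theta)\ge e^{\theta\operatorname{tr}(\rho H)} .$$
By (F1) for the dual norms and by (F2), every $\theta$ satisfies
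$$\log N_\theta(\rho)\ge\theta\operatorname{tr}(\rho H)-\frac\theta2\int\omega(t)D_\infty(P_t\|P)\,dt .$$

*Third inequality.* Since $0\preceq H\preceq hI$, taking a commutator with $H$ multiplies operator norms by at most $h$. So the even function $t\mapsto P_t(y)$ has second derivative at most $h^2$. Hence $D_\infty(P_t\|P)\le h^2t^2/(2p)$, and (7) finishes the bound.

If $P$ is uniform, then $[P]$ commutes with $H$, so $P_t=P$ for all $t$. ∎

## Appendix F: Proof of Theorem 4

It suffices to show that $\mathcal E(\rho)\le E^*$ for every entrywise nonnegative density matrix $\rho$ with diagonal $P$.

*Case 1.* We use a reflection argument, in the spirit of polarization in potential theory. Let $\rho_c$ have diagonal $P$ and off-diagonal entry $c$, and take $c>0$. We claim that $N_\theta(\rho_c)\le N_\theta(\rho_{-c})$.

Let $F$ be a family with $F(\theta)F(\theta)^*=\rho_{-c}$ and boundary norms at most $a$. Translating $F$ vertically shows that $\|F(\zeta)\|_{(\operatorname{Re}\zeta)}\le a$ throughout the strip. Define the reflected family
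$$\tilde F(\zeta)=\operatorname{diag}(1,-1)\,\overline{F(\bar\zeta)}.$$
The Gram matrices of $\tilde F(\zeta)$ and $F(\bar\zeta)$ differ only in the sign of the real part of the off-diagonal entry. Let $o(\zeta)$ be this real part for $\tilde F(\zeta)$. Let $\Omega$ be the set of interior points of the strip where $o>0$. Since $\tilde F(\theta)$ has Gram matrix $\rho_c$, we have $\theta\in\Omega$.

We check that $\|\tilde F(\zeta)\|_{(\operatorname{Re}\zeta)}\le a$ on $\partial\Omega$.

- At boundary points inside the strip, $o=0$ and the two Gram matrices coincide.
- On the left side of the strip, the norm depends only on the diagonal of the Gram matrix.
- On the right side, $o\ge0$ and $\|\tilde F(\zeta)\|_{(1)}^2-\|F(\bar\zeta)\|_{(1)}^2=4(B^2)_{01}\,o(\zeta)\le0$. Here $(B^2)_{01}\le0$ because $B^2$ is the inverse of the positive definite, entrywise nonnegative $2\times2$ matrix $Q^TQ$.

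Let $A$ be any dual family with boundary norms at most one. By (F2), the bounded analytic function $\langle A(\zeta),\tilde F(\zeta)\rangle$ has modulus at most $a$ on $\partial\Omega$. By the Phragmén–Lindelöf principle, the same bound holds at $\theta$. Taking the supremum over $A$ gives $N_\theta(\rho_c)\le a$, which proves the claim.

Proposition 1 now gives
$$N_\theta([P])^2\ge\tfrac12N_\theta(\rho_c)^2+\tfrac12N_\theta(\rho_{-c})^2\ge N_\theta(\rho_c)^2 .$$
Hence $\mathcal E(\rho_c)\le E^*$.

*Case 2.* By Proposition 4, $\mathcal E(\rho)\le\operatorname{tr}(\rho H)\le\operatorname{tr}([P]H)=E^*$.

*Case 3.* The function $\mathcal E$ is finite and concave on the real density matrices with diagonal $P$. The matrix $[P]$ lies in the relative interior of this set. So there are numbers $a_{yy'}$ with
$$\mathcal E(\rho)\le E^*+\sum_{y<y'}a_{yy'}\rho_{yy'}$$
on the whole set.

Fix $y<y'$. Let $\rho'$ be $[P]$ with the entries $(y,y')$ and $(y',y)$ set to $-\sqrt{P(y)P(y')}$. This is a density matrix. By Proposition 4 and the hypothesis,
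$$\mathcal E(\rho')\ge\operatorname{tr}([P]H)-2\sqrt{P(y)P(y')}\,H_{yy'}-\frac{h^2}{6p}\ge\operatorname{tr}([P]H)\ge E^* .$$
Hence $a_{yy'}\le0$ for all pairs. It follows that $\mathcal E(\rho)\le E^*$ whenever $\rho$ has nonnegative entries. ∎

## References

[1] A. Zamani, T. J. Oechtering, and M. Skoglund, "A design framework for strongly χ²-private data disclosure," arXiv:2009.01704, 2020.

[2] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *Proc. IEEE ISIT*, 2015.

[3] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[4] H. Wang, L. Vo, F. P. Calmon, M. Médard, K. R. Duffy, and M. Varia, "Privacy with estimation guarantees," *IEEE Trans. Inf. Theory*, 2019.

[5] S. Sreekumar and D. Gündüz, "Optimal privacy-utility trade-off under a rate constraint," in *Proc. IEEE ISIT*, 2019.

[6] A. Zamani, P. Sadeghi, and M. Skoglund, "Privacy-utility trade-offs under multi-level point-wise leakage constraints," arXiv:2601.04815, 2026.

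[7] A. Zamani, M. A. Zarrabian, P. Sadeghi, and M. Skoglund, "On privacy mechanism design under a bounded α-lift leakage constraint with χ²-utility," arXiv:2610.13685, 2026.

[8] F. P. Calmon, A. Makhdoumi, M. Médard, M. Varia, M. Christiansen, and K. R. Duffy, "Principal inertia components and applications," *IEEE Trans. Inf. Theory*, 2017.

[9] C. H. Bennett, G. Brassard, C. Crépeau, and U. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, 1995.

[10] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, 2011.

[11] B. Regula and H.-C. Cheng, "Sharp one-shot bounds and optimal exponents of universal randomness extraction," arXiv:2611.33270, 2026.

[12] L. Yu and V. Y. F. Tan, "Rényi resolvability and its applications to the wiretap channel," arXiv:1707.00810.

[13] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky, "The bit extraction problem or t-resilient functions," in *Proc. FOCS*, 1985.

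[14] J. Friedman, "On the bit extraction problem," in *Proc. FOCS*, 1992.

[15] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. II," *Information and Control*, 1967.

[16] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, "Approximate resilience, monotonicity, and the complexity of agnostic learning," arXiv:1405.5268.

[17] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[18] P. E. Frenkel, M. Mosonyi, P. Vrana, and M. Weiner, "Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo-Ando geometric means," arXiv:2503.13379.

[19] M. Christandl, R. König, and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.*, 2009.

[20] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.
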